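# Generic Context-Free Languages and the Limits of Distributional Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributional learner names each nonterminal by a test on the target language and keeps the rules that are valid under these tests. A context-free language that defeats this method in one grammar formalism may yield to it in a richer one. We show that some languages resist it in all the formalisms given by Horn clauses over tuples of strings, which include context-free, multiple context-free and conjunctive grammars. Over every alphabet with at least two letters, we construct an unambiguous context-free language that is *generic*: every assignment of membership values to finitely many string patterns containing variables is realized by a substitution. If nonterminals are characterized by finite kernels or by Boolean combinations of finitely many contexts, then every valid Horn grammar generates only a finite subset of this language. No linear or deterministic language is generic. We also exhibit a union of two deterministic languages that has no valid *hereditary* Horn grammar even when nonterminals are characterized by monadic second-order formulas with membership queries.

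**Keywords:** grammatical inference, distributional learning, finite context property, finite kernel property, elementary formal systems, context-free languages

## 1 Introduction

Distributional learning, as developed by Clark [2] and Yoshinaka [16], assumes that the nonterminals of a grammar can be recognized from the language it generates. The *dual* learner represents a nonterminal by a finite set of contexts, and the *primal* learner by a finite set of strings, called a kernel. Kanazawa and Yoshinaka [7] determined when these learners succeed. The sets of strings denoted by the representations need not be the sets derived from the nonterminals. They only have to form a *sound pre-fixed point* of the grammar. The resulting conditions are the *very weak finite context property* (FCP) and the *very weak finite kernel property* (FKP). The same paper gives context-free languages that fail each of them.

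The method has been enlarged in two directions. One allows richer tests: negative contexts [8], and then extended regular expressions over quotients of the target language [9] (see [6] for a survey). The other allows richer grammars, among them multiple context-free grammars [15], their parallel variant [4], conjunctive grammars [17] and clause systems for graphs [12]. The negative results we know of, such as those in [3,7], fix the grammar formalism, and they can depend on it. We will see that the language shown in [7] to lack the very weak FCP has a multiple context-free grammar with a single context for each nonterminal. More generally, every language with the very weak FKP meets the dual condition once rules may be arbitrary Horn clauses. It is therefore natural to ask whether a sufficiently rich formalism brings all context-free languages within reach.

We show that it does not, and that the failure can be total. Call a language *generic* if the membership of finitely many distinct patterns with variables, such as $x$, $axb$, $xy$ and $yxx$, can be set in any way by a choice of values for the variables. Such a language obeys no universal law about finitely many contexts beyond what follows from the membership of finitely many strings. Our main result (Theorem 8) is that an unambiguous context-free language can be generic, even over two letters. With finite kernels and Boolean combinations of finitely many contexts as nonterminals, a valid Horn grammar then generates only finitely many of its strings. This holds although Horn grammars can generate every recursively enumerable language.

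Tests like those of [9] make unboundedly many queries and need a separate argument. Theorem 12 treats all tests definable in monadic second-order logic with membership queries. It applies to *hereditary* Horn grammars, in which the arguments of a premise are substrings of those of the conclusion. The witness is a union of two deterministic context-free languages.

Some of the ideas have precedents. Genericity greatly strengthens *disjunctivity* [13], the property that distinct strings have distinct sets of contexts. Letting the input carry its own program goes back to Greibach's hardest context-free language [5]. Here the program must override an arbitrary context, which may contain programs of its own, and it must do so without ambiguity. Our second witness is the complement of a very sparse set, in the manner of the Goldstine language [1], and its analysis uses the composition method of logic [10].

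## 2 Preliminaries

Fix a finite alphabet $\Sigma$. A *pattern* is a string of letters and variables. It is *ground* if it has no variables. A *substitution* $\theta$ assigns strings in $\Sigma^*$ to the variables, and $\pi\theta$ is the result of applying it to the pattern, or tuple of patterns, $\pi$. We also write $\pi(y_1,\dots,y_l)$ for the result of replacing each $x_i$ by $y_i$.

A *Horn grammar*, or elementary formal system [14], is a tuple $G=(N,\Sigma,P,I)$. Each nonterminal in the finite set $N$ has a positive arity, and $I\subseteq N$ is a set of unary initial nonterminals. The finite set $P$ consists of rules

$$A(\pi)\leftarrow B_1(\tau_1),\dots,B_n(\tau_n)\qquad(n\ge0),$$

where $\pi,\tau_1,\dots,\tau_n$ are tuples of patterns of the appropriate lengths. Let $(X_A)_{A\in N}$ be a family of relations on $\Sigma^*$ of the right arities. The rule is *valid* for this family if, for every $\theta$, we have $\pi\theta\in X_A$ whenever $\tau_j\theta\in X_{B_j}$ for all $j$. The family is a *pre-fixed point* of $G$ if all rules are valid for it. The least pre-fixed point $(L(G,A))_{A\in N}$ consists of the derivable tuples, and $L(G)=\bigcup_{A\in I}L(G,A)$.

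A pre-fixed point is *sound for* $L$ if $X_A\subseteq L$ for all $A\in I$. This implies $L(G)\subseteq L$. When $L(G)=L$, we recover the sound pre-fixed points of [7].

A Horn grammar is *hereditary* [11] if in each rule every pattern on the right is a substring of some pattern on the left. A production $A\to aBC$ of a context-free grammar (CFG) is the hereditary rule $A(ax_1x_2)\leftarrow B(x_1),C(x_2)$. Multiple and parallel multiple context-free grammars are Horn grammars, and they are hereditary if they are non-deleting. A conjunctive production amounts to finitely many hereditary rules, one for each way of interleaving the cut points of its conjuncts. For example, $A\to BC\mathbin{\&}DE$ amounts to

$$A(x_1x_2x_3)\leftarrow B(x_1),C(x_2x_3),D(x_1x_2),E(x_3)$$

together with the rule in which the two conjuncts exchange roles. This translation adds no nonterminals and preserves pre-fixed points.

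## 3 Finite Contexts and Kernels for Horn Grammars

A *condition* is a Boolean combination of atoms $[\pi]$ and $[\pi=w]$, where $\pi$ is a pattern and $w\in\Sigma^*$. Given a language $L$ and a substitution $\theta$, the first atom is true if $\pi\theta\in L$, and the second if $\pi\theta=w$. A condition $\varphi$ in the variables $x_1,\dots,x_m$ thus defines a relation $\varphi^L\subseteq(\Sigma^*)^m$. For example, a finite set $C$ of contexts corresponds to $\bigwedge_{(u,v)\in C}[ux_1v]$. We call $\varphi$ a *law of* $L$ if it is true under every substitution.

A *context* for $m$-tuples is a tuple $(u_0,\dots,u_m)$ of strings. It *accepts* $(w_1,\dots,w_m)$ if $u_0w_1u_1\cdots w_mu_m\in L$. The *closure* $K^{\triangleright\triangleleft}$ of $K\subseteq(\Sigma^*)^m$ consists of the tuples accepted by every context that accepts all members of $K$.

A pre-fixed point is *finitary* relative to $L$ if each component is either $\varphi^L$ for a condition $\varphi$, or $K^{\triangleright\triangleleft}$ for a finite set $K$. A CFG $G$ has the very weak FCP (resp. FKP) if it has a pre-fixed point, sound for $L(G)$, whose components are all given by finite sets of contexts (resp. are all closures of finite sets). Both are special cases of having a sound finitary pre-fixed point. So are the Boolean combinations of [8], and any mixture of primal and dual nonterminals.

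The choice of formalism matters. By [7, Proposition 2], the language

$$L=\{a^mcb^{2m}\mid m\ge0\}\cup\{a^mdb^n\mid n\le m\le 2n\}$$

has no CFG with the very weak FCP. It is, however, generated by the multiple context-free grammar

$$\begin{aligned}
&S(x_1cx_2)\leftarrow A(x_1,x_2), && A(\varepsilon,\varepsilon)\leftarrow, && A(x_1a,bbx_2)\leftarrow A(x_1,x_2),\\
&S(x_1dx_2)\leftarrow B(x_1,x_2), && B(\varepsilon,\varepsilon)\leftarrow, && B(x_1a,bx_2)\leftarrow B(x_1,x_2),\\
& && && B(x_1aa,bx_2)\leftarrow B(x_1,x_2).
\end{aligned}$$

The conditions $[x_1]$, $[x_1cx_2]$ and $[x_1dx_2]$ define a sound pre-fixed point for $S$, $A$ and $B$. With arbitrary Horn rules, contexts subsume kernels altogether.

**Proposition 1.** *If $L$ has a CFG with the very weak FKP, then $L$ is generated by a Horn grammar with a single nonterminal $S$ for which $X_S=L$ is a pre-fixed point.*

*Proof.* Let $G$ be the CFG, with sound pre-fixed point $(K_A^{\triangleright\triangleleft})_A$. Let $H$ have the rule $S(w)\leftarrow$ for each initial $A$ and each $w\in K_A$. For each production $A\to w_0A_1w_1\cdots A_nw_n$ and each $z\in w_0K_{A_1}w_1\cdots K_{A_n}w_n$, give $H$ the rule with conclusion $S(x_1zx_2)$ and premises $S(x_1wx_2)$ for $w\in K_A$. Since $z\in K_A^{\triangleright\triangleleft}$, these rules are valid for $X_S=L$. So $L(H)\subseteq L$.

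Conversely, we claim that $uK_Av\subseteq L(H)$ and $A\Rightarrow_G^*y$ imply $uyv\in L(H)$. If the derivation starts with the production above, the rules of $H$ give $uw_0K_{A_1}w_1\cdots K_{A_n}w_nv\subseteq L(H)$. By induction on the derivation, we may replace $K_{A_1},\dots,K_{A_n}$, one at a time, by the strings derived from $A_1,\dots,A_n$. This proves the claim. Taking $u=v=\varepsilon$ and $A$ initial gives $L\subseteq L(H)$. $\square$

## 4 Distributional Learning

A hypothesis of a distributional learner is a grammar together with a description of a relation for each nonterminal, such as a condition or a kernel. The descriptions are interpreted in the target language $L$. As data arrive, the learner removes rules that it finds invalid, and it withdraws the initial status of nonterminals that it finds unsound.

We use only one consequence of this design: *if the hypotheses stabilize, then the descriptions in the final hypothesis denote a pre-fixed point that is sound for $L$.* For the dual and primal learners of CFGs, this is the content of [7, Theorems 3 and 4]. It also holds for any learner whose descriptions are decidable with membership queries and that eventually checks every instance of every rule and soundness requirement. Checking only substrings of positive examples makes no difference below, because in our languages every string is such a substring.

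To rule out these learners, it therefore suffices to rule out the pre-fixed points. No bound on running time, arity, rule length or number of contexts is involved. Learners that work on other principles, such as an exhaustive search through all CFGs, are not affected.

## 5 Generic Languages

A language $L\subseteq\Sigma^*$ is *generic* if, for every finite set $\Pi$ of non-ground patterns, every $\Pi'\subseteq\Pi$ and every $\ell$, there is a substitution $\theta$ whose values are all longer than $\ell$ and which satisfies

$$\pi\theta\in L\iff\pi\in\Pi'\qquad\text{for all }\pi\in\Pi.$$

A generic language is clearly infinite. Each of its laws follows from a finite part of its membership table.

**Lemma 2.** *Let $\varphi$ be a law of a generic language $L$. There is an $n$ such that $\varphi$ is a law of every language that agrees with $L$ on the strings of length at most $n$.*

*Proof.* Let $k$ bound the lengths of the patterns in $\varphi$. Let $\ell\ge1$ bound the lengths of the strings $w$ in its atoms $[\pi=w]$. Suppose that $M$ agrees with $L$ up to length $n=k\ell$, and let $\eta$ be any substitution. Call a variable $x$ *short* if $|\eta(x)|\le\ell$, and *long* otherwise. For each pattern $\pi$ of $\varphi$, let $\pi^\circ$ be the result of applying $\eta$ to the short variables only.

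By genericity, we can give the long variables values longer than $\ell$ so that the resulting substitution $\theta$ satisfies

$$\pi^\circ\theta\in L\iff\pi^\circ\eta\in M$$

for all non-ground $\pi^\circ$. Let $\theta$ agree with $\eta$ on the short variables. If $\pi^\circ$ is ground, it has length at most $n$, so the atoms involving $\pi$ have the same values under $(L,\theta)$ and $(M,\eta)$. If it is not ground, then $[\pi]$ has the same value by the choice of $\theta$, and $[\pi=w]$ is false in both cases. Since $\varphi$ is true under $(L,\theta)$, it is true under $(M,\eta)$. $\square$

**Lemma 3.** *Relative to a generic language, $K^{\triangleright\triangleleft}=K$ for every finite $K\subseteq(\Sigma^*)^m$.*

*Proof.* Distinct tuples $(w_1,\dots,w_m)$ give distinct patterns $x_0w_1x_1\cdots w_mx_m$. So for any tuple outside $K$, genericity provides a context that accepts all of $K$ and rejects that tuple. $\square$

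**Theorem 4.** *Let $L$ be generic. If a Horn grammar $G$ has a pre-fixed point that is finitary relative to $L$ and sound for $L$, then $L(G)$ is finite.*

*Proof.* Finite relations are defined by conditions. By Lemma 3, we may therefore write every component as $\varphi_A^L$ for a condition $\varphi_A$. The validity of a rule $A(\pi)\leftarrow B_1(\tau_1),\dots,B_n(\tau_n)$ says that

$$\varphi_{B_1}(\tau_1)\wedge\dots\wedge\varphi_{B_n}(\tau_n)\to\varphi_A(\pi)$$

is a law of $L$. Soundness says that $\varphi_A(x_1)\to[x_1]$ is a law of $L$ for each $A\in I$. Apply Lemma 2 to the conjunction of these finitely many laws, and let $M$ consist of the strings of $L$ up to the length it provides. Then $(\varphi_A^M)_A$ is a pre-fixed point of $G$ that is sound for $M$. Hence $L(G)\subseteq M$. $\square$

A generic language needs two letters, since over one letter $a$ the patterns $ax$ and $xa$ cannot be separated. Two standard subclasses of the context-free languages are also excluded.

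**Proposition 5.** *A generic language is neither linear nor deterministic context-free.*

*Proof.* Let $L$ be generic and let $r=|\Sigma|$. Suppose that $L$ has a linear grammar, with productions of the forms $A\to\sigma B$, $A\to B\sigma$ and $A\to\varepsilon$. For $n\ge1$ put

$$E_w=\{(u,v)\in\Sigma^n\times\Sigma^n\mid uwv\in L\}.$$

Stop a derivation of $uwv$ as soon as all of $u$ or all of $v$ has been generated. The current nonterminal then derives a string $wv'$ or $u'w$ with $|u'|,|v'|\le n$. So $E_w$ is determined by which nonterminals derive which of these strings, and this leaves $2^{O(r^n)}$ possibilities. Genericity requires all $2^{r^{2n}}$, a contradiction for large $n$.

Next, the patterns $ux$ show that distinct strings $u$ have distinct left quotients in $L$. Suppose that $L$ is deterministic. Then $L\dashv$, where $\dashv$ is an end marker, is accepted with empty stack by a deterministic pushdown automaton. Take the reduced grammar given by the usual triple construction. Each nonterminal derives only strings in $\Sigma^*$ or only strings in $\Sigma^*\dashv$. If one of the first kind derived $w\ne w'$, then some $uw$ and $uw'$ would lead to the same configuration and have the same left quotient. So each nonterminal of the first kind derives a single string. Substituting these strings leaves a right-linear grammar. Hence $L$ is regular and has only finitely many left quotients, a contradiction. $\square$

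## 6 An Unambiguous Generic Language

Let $\Sigma=\{\sigma_1,\dots,\sigma_r\}$ contain $0$ and $1$. We call the seven strings $10^j1$ with $1\le j\le7$ *tokens*, and we name them

$$\#,\ \diamond,\ \mathtt e,\qquad\mathtt y,\ \mathtt n,\ \mathtt o,\ \mathtt s.$$

Let $\Delta=\{\mathtt y,\mathtt n,\mathtt o,\mathtt s\}$. No token is a prefix or suffix of another, so a product of tokens can be decoded from either end. The *core* of an occurrence of a token is its run of $0$s. A product of tokens begins and ends with $1$, and its maximal runs of $0$s are the cores of its factors. This gives the following fact about occurrences in any string.

> **(T)** If the core of a token overlaps a product of tokens, then that token is one of the factors of the product.

Consider the following productions, where $1\le i\le r$ and $\delta\in\Delta$. Exponents denote repetition.

$$\begin{aligned}
S_{\mathtt y}&\to AD\,\mathtt y\,B, & S_{\mathtt n}&\to AD\,\mathtt n\,B,\\
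A&\to\#\mid\sigma_i\,A\,D\diamond T^{i-1}, & B&\to\diamond\mid R^{i-1}\mathtt y\,B\,\sigma_i\mid R^{i-1}\mathtt n\,B\,\sigma_i\mid\mathtt s\,B\,D\,\diamond,\\
T&\to\mathtt e\mid D\diamond T^r, & R&\to\mathtt o\mid R^r\mathtt y\mid R^r\mathtt n\mid R\,\mathtt s,\\
D&\to\varepsilon\mid\delta D.
\end{aligned}$$

Write $L_Z$ for the language derived from the nonterminal $Z$, and abbreviate $L_{S_{\mathtt y}}$ and $L_{S_{\mathtt n}}$ to $L_{\mathtt y}$ and $L_{\mathtt n}$. The idea is that a string contains a tree. Its left context selects a node of the tree, and the label of that node decides about its right context.

The strings in $L_T$ are $r$-ary trees in prefix notation. The token $\mathtt e$ is the empty tree, and each node has a *label* in $\Delta^*$ followed by $\diamond$. We address nodes by strings over $\Sigma$, with $\sigma_i$ leading to the $i$th child. The strings in $L_R$ are trees in postfix notation. As usual for these notations, $T$ and $R$ are unambiguous, $L_T$ is a prefix code, and $L_R$ is a suffix code.

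A derivation from $S_{\mathtt y}$ or $S_{\mathtt n}$ factors its yield as

$$u\,\#\,\alpha\,\rho\diamond v.\tag{1}$$

Here $A$ derives $u\#\alpha$, the string $\rho$ lies in $\Delta^+$, and the displayed $\diamond$ comes from $B\to\diamond$. We call this occurrence of $\diamond$ the *pivot*. If $u=\sigma_{i_1}\cdots\sigma_{i_l}$, then $\alpha$ belongs to

$$P(u)=(\Delta^*\diamond L_T^{\,i_l-1})\cdots(\Delta^*\diamond L_T^{\,i_1-1}).$$

This set is a product of prefix codes, so it is a prefix code and its members factor uniquely. The part of a tree that precedes the label at address $u^R$, the reversal of $u$, belongs to $P(u)$.

The productions for $B$, read from the pivot outward, describe a deterministic procedure. It scans $\rho$ from right to left and $v$ from left to right, acting on the next token of $\rho$ as follows.

- On $\mathtt y$ or $\mathtt n$, if $v$ is exhausted, halt with this token as the *answer*. Otherwise consume the next letter $\sigma_i$ of $v$, and pass over $i-1$ members of $L_R$ in $\rho$.
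- On $\mathtt s$, consume a member of $\Delta^*\diamond$ from $v$.

It fails if the token is $\mathtt o$ or the prescribed step is impossible. Each step can be made in at most one way, since $L_R$ is a suffix code and $\Delta^*\diamond$ is a prefix code. For $\alpha\in P(u)$ and $\rho\in\Delta^+$, the factorization (1) comes from a derivation from $S_b$ exactly when the procedure answers $b$.

**Lemma 6.** *Every string has at most one derivation tree with root $S_{\mathtt y}$ or $S_{\mathtt n}$. In particular, $L_{\mathtt y}$ and $L_{\mathtt n}$ are unambiguous and disjoint.*

*Proof.* First, the pivot determines the tree. Decode tokens leftward from it. Since $\#\alpha$ ends in a token outside $\Delta$, the string $\rho$ is the maximal run of tokens from $\Delta$. Since $\alpha$ has no token $\#$, the displayed $\#$ is the first one met. This fixes (1). The derivation of $u\#\alpha$ is then unique, and the rest of the tree is fixed by the procedure.

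Now suppose that one string has two derivations with factorizations

$$u_1\#\alpha_1\rho_1\diamond v_1=u_2\#\alpha_2\rho_2\diamond v_2,$$

where the first pivot lies to the left of the second. The core of the first pivot lies either in $\#\alpha_2\rho_2$ or in $u_2$.

In the first case, (T) shows that the first pivot is one of the tokens of $\#\alpha_2\rho_2$. Decoding leftward from either pivot leads to the same $\#$, so $u_1=u_2$. As $P(u_1)$ and $\Delta^*\diamond$ are prefix codes, we get $\alpha_1=\alpha_2$ and then $\rho_1=\rho_2$. So the pivots coincide, a contradiction.

In the second case, $\rho_1$ lies inside $u_2$, and $|\rho_1|<|u_2|$. The string $\alpha_2$ lies inside $v_1$ and has at least $|u_2|$ tokens $\diamond$. The procedure for the first derivation consumes $v_1$ in at most $|\rho_1|$ steps. Each step consumes one letter or a member of $\Delta^*\diamond$, so by (T) it touches the core of at most one $\diamond$. Hence $|u_2|\le|\rho_1|$, again a contradiction. $\square$

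**Lemma 7.** *Let $\Pi$ be a finite set of non-ground patterns, let $\beta\colon\Pi\to\{\mathtt y,\mathtt n\}$, and let $\ell\ge0$. There is a substitution $\theta$, with all values longer than $\ell$, such that $\pi\theta\in L_{\beta(\pi)}$ for every $\pi\in\Pi$.*

*Proof.* Let the variables be $x_1,\dots,x_m$. Choose $d$ greater than $\ell$ and greater than the length of every pattern in $\Pi$, and put $p=\mathtt o^d$. We first build a substitution with blank labels, and then fill them in.

Let $t_i\in L_T$ be the tree that has a node at every address of length at most $d+i$, and no others, with all labels equal to $p$. Put $\hat\theta(x_i)=\#t_i$. We claim:

> **(∗)** If $\pi$ is a pattern of length less than $d$, then every occurrence of $p$ in $\pi\hat\theta$ is a label in one of the substituted values.

An occurrence of $p$ has $d$ cores, and $\pi$ has fewer than $d$ letters. So one of these cores overlaps a substituted value, and by (T) its token is a factor of that value. The value begins with $\#$ and ends with $\mathtt e$. Decoding in both directions therefore shows that the whole occurrence consists of factors of the value. Any $d$ consecutive tokens $\mathtt o$ in a value form a label, which proves (∗).

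It follows that $\pi\mapsto\pi\hat\theta$ is injective on patterns of length less than $d$. Indeed, $\pi$ is ground if and only if $p$ does not occur in $\pi\hat\theta$. Otherwise, the first occurrence of $p$ directly follows the $\#$ that begins the first substituted value. This determines the letters before the first variable. It also determines the variable, since the $t_i$ are distinct members of a prefix code. We then continue with the rest of the string.

Fix $i$ and a string $u$ with $|u|<d$. Let $\Pi_{i,u}$ be the set of patterns in $\Pi$ that begin with $ux_i$. For such a pattern write

$$\pi\hat\theta=u\,\#\,\hat\alpha\,p\diamond\hat v_\pi,$$

where the displayed $p$ is the label at address $u^R$ in the first substituted value. The part before $\hat v_\pi$ depends only on $i$ and $u$. By injectivity, the strings $\hat v_\pi$ for $\pi\in\Pi_{i,u}$ are distinct. Let $V$ be the set of these strings, and define $\tau(f)\in L_R$ for $f\in\Sigma^*$ by

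$$\tau(f)=\begin{cases}
\mathtt o&\text{if $f$ is not a prefix of a member of $V$,}\\
\tau(f\diamond)\,\mathtt s&\text{if $f$ is such a prefix and ends in $p$,}\\
\tau(f\sigma_r)\cdots\tau(f\sigma_1)\,b_f&\text{otherwise.}
\end{cases}$$

Here $b_f=\beta(\pi)$ if $f=\hat v_\pi$, and $b_f=\mathtt n$ if $f\notin V$. The recursion terminates because $V$ is finite. Put $\tau_{i,u}=\tau(\varepsilon)$.

Obtain $\theta(x_i)$ from $\hat\theta(x_i)$ by replacing the label at address $u^R$ with $p\,\tau_{i,u}$, for every $u$ with $|u|<d$. There is no circularity, since the $\tau_{i,u}$ were defined from $\hat\theta$ alone. All values of $\theta$ are longer than $\ell$.

Each $\pi\in\Pi$ belongs to some $\Pi_{i,u}$, and

$$\pi\theta=u\,\#\,\alpha\,p\,\tau_{i,u}\diamond v_\pi\qquad\text{with }\alpha\in P(u).$$

The string $v_\pi$ arises from $\hat v_\pi$ by inserting a member of $\Delta^*$ after each label $p$. Run the procedure with $\rho=p\,\tau_{i,u}$ and $v=v_\pi$. By induction, it is always at the right end of a subtree $\tau(f)$, where $f$ is the prefix of $\hat v_\pi$ corresponding to the consumed part of $v_\pi$. If $f$ ends in $p$, then by (∗) a label has just been read. The token $\mathtt s$ then consumes the inserted string and the following $\diamond$, and leads to $\tau(f\diamond)$. Otherwise, if input remains, the next letter $\sigma_j$ is the same in $v_\pi$ and $\hat v_\pi$, and it leads to $\tau(f\sigma_j)$.

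By (∗), $\hat v_\pi$ does not end in $p$. So the procedure halts at $f=\hat v_\pi$ with the answer $\beta(\pi)$. $\square$

**Theorem 8.** *Over every alphabet with at least two letters, there is a generic unambiguous context-free language $L$. Every Horn grammar with a pre-fixed point that is finitary relative to $L$ and sound for $L$ generates a finite subset of $L$.*

*Proof.* Take $L=L_{\mathtt y}$. It is unambiguous and disjoint from $L_{\mathtt n}$ by Lemma 6, so it is generic by Lemma 7. Now apply Theorem 4. $\square$

The same proof shows that every language containing $L_{\mathtt y}$ and disjoint from $L_{\mathtt n}$ is generic. Thus no change to the target outside $L_{\mathtt y}\cup L_{\mathtt n}$, over the same alphabet, can remove the obstruction.

## 7 Nonterminals Defined in Monadic Second-Order Logic

We now allow a test to inspect its arguments and to make unboundedly many queries about their substrings. For a language $M$ and a tuple $\vec w=(w_1,\dots,w_m)$, let $\mathfrak S_M(\vec w)$ be the structure whose elements are the *positions* $(i,p)$ with $0\le p\le|w_i|$. Two positions $p\le q$ in the same component *delimit* a substring. The structure has the following relations:

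- membership in the $i$th component, the order within a component, and, for each letter, the set of positions directly followed by that letter;
- the relation $\mathrm{Eq}$, which holds of two pairs of positions that delimit equal substrings;
- for each pattern $\pi$ in the variables $x_1,\dots,x_l$, the relation $Q_\pi$, which holds of $l$ pairs of positions that delimit substrings $y_1,\dots,y_l$ with $\pi(y_1,\dots,y_l)\in M$.

A sentence $\varphi$ of monadic second-order logic (MSO) uses finitely many of these relations. It defines $\varphi^M=\{\vec w\mid\mathfrak S_M(\vec w)\models\varphi\}$, and we call such a relation *MSO-definable from* $M$.

Every condition can be expressed in this way. So can every extended regular expression over quotients, as used in [9]. A quotient is given by some $Q_{ux_1v}$, a concatenation by quantifying over a position, and a star by quantifying over a set of cut points.

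Let

$$\gamma_n=(a^nb)^n,\qquad L_*=\{a,b,c\}^*\setminus\{\gamma_nc^n\mid n\ge1\}.$$

**Lemma 9.** *The language $L_*$ is a union of two deterministic context-free languages.*

*Proof.* Consider the strings $a^{n_1}b\cdots a^{n_p}bc^q$ with $p,q$ and all $n_i$ positive. Let $D_1$ contain those with $q=p$ and $n_i=n_{i+1}$ for all odd $i<p$. Let $D_2$ contain those with $n_1=p$ and $n_i=n_{i+1}$ for all even $i<p$. Both languages are deterministic. An automaton compares each pair of blocks on top of its stack, and between comparisons it updates a counter stored underneath. It discards an unpaired last block on seeing $c$. Now $L_*$ is the complement of $D_1\cap D_2$, and the deterministic languages are closed under complement. $\square$

We use two standard facts about MSO over a finite relational vocabulary [10]. Equivalence with respect to sentences of quantifier rank at most $q$, written $\equiv_q$, has finitely many classes. It is also preserved under disjoint union.

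**Lemma 10.** *Let $\Psi$ be an MSO sentence that holds in $\mathfrak S_{L_*}(w)$ for every string $w$. Then there are a string $w\in L_*$ and a language $M$ with $w\notin M$ such that $\Psi$ holds in $\mathfrak S_M(w)$.*

*Proof.* Let $\Pi$ be the set of patterns mentioned in $\Psi$, and let $k\ge1$ bound their lengths. For $n,j>k$ put

$$M_{n,j}=(L_*\cup\{\gamma_nc^n\})\setminus\{\gamma_nc^j\},\qquad\mathfrak S_{n,j}=\mathfrak S_{M_{n,j}}(\gamma_nc^j).$$

Note that $M_{j,j}=L_*$, so $\Psi$ holds in $\mathfrak S_{j,j}$.

Let $z=\pi(y_1,\dots,y_l)$, where $\pi\in\Pi$ and each $y_t$ is a substring of $\gamma_nc^j$. Then $z$ is a concatenation of at most $k$ pieces, each a letter or a substring of $\gamma_nc^j$. If $z=\gamma_ic^i$ with $i>k$, some piece contains two $b$s, and hence contains $ba^ib$. This forces $i=n$. Consequently,

$$z\notin M_{n,j}\iff z=\gamma_nc^j\ \text{ or }\ z=\gamma_ic^i\text{ for some }1\le i\le k.\tag{2}$$

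Let $h_1$ erase the letter $c$, and let $h_2$ erase $a$ and $b$. Let $\mathfrak A_n$ be the structure on the positions of $\gamma_n$ with its order, its letters and $\mathrm{Eq}$. For each $\pi\in\Pi$, add $k+1$ relations, stating of substrings $y_1,\dots,y_l$ that $h_1(\pi(y_1,\dots,y_l))$ equals $\gamma_n,\gamma_1,\dots,\gamma_k$, respectively. Define $\mathfrak B_j$ in the same way on the positions of $c^j$, using $h_2$ and $c^j,c^1,\dots,c^k$. The vocabularies do not depend on $n$ or $j$. Moreover, $\mathfrak A_n$ does not depend on $j$, and $\mathfrak B_j$ does not depend on $n$.

We claim that $\mathfrak S_{n,j}$, restricted to the vocabulary of $\Psi$, is first-order definable in the disjoint union $\mathfrak A_n\sqcup\mathfrak B_j$, with its two parts marked, by formulas independent of $n$ and $j$. Its positions are all elements except the first position of $\mathfrak B_j$. The order and the letters are clearly definable. From a pair of positions delimiting $y$, we can define a pair in $\mathfrak A_n$ delimiting $h_1(y)$ and a pair in $\mathfrak B_j$ delimiting $h_2(y)$. Since $y=h_1(y)h_2(y)$, this makes $\mathrm{Eq}$ definable.

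For $Q_\pi$ we use (2). An equation $z=\gamma_ic^{i'}$ holds exactly when

$$h_1(z)=\gamma_i,\qquad h_2(z)=c^{i'},\qquad z\in\{a,b\}^*c^*.$$

For the equations in (2), the first two requirements are given by the added relations. The third depends only on $\pi$ and on which of the strings $h_1(y_t)$ and $h_2(y_t)$ are empty. This proves the claim.

Hence there is an MSO sentence, say of quantifier rank $q$, that holds in $\mathfrak A_n\sqcup\mathfrak B_j$ exactly when $\Psi$ holds in $\mathfrak S_{n,j}$. Choose distinct $n,j>k$ with $\mathfrak A_n\equiv_q\mathfrak A_j$. Then

$$\mathfrak A_n\sqcup\mathfrak B_j\equiv_q\mathfrak A_j\sqcup\mathfrak B_j,$$

so $\Psi$ holds in $\mathfrak S_{n,j}$. Take $w=\gamma_nc^j$ and $M=M_{n,j}$. $\square$

**Lemma 11.** *Let $G$ be a hereditary Horn grammar with an MSO sentence $\varphi_A$ for each nonterminal $A$. There is an MSO sentence $\Psi$ such that, for all $M$ and $w$, $\Psi$ holds in $\mathfrak S_M(w)$ if and only if both of the following hold.*

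(i) *The family $(\varphi_A^M)_A$ satisfies every instance of a rule whose left-hand arguments are substrings of $w$.*

(ii) *If $A$ is initial and $w\in\varphi_A^M$, then $w\in M$.*

*Proof.* Suppose that $m$ pairs of positions delimit substrings $y_1,\dots,y_m$ of $w$. The statement $(y_1,\dots,y_m)\in\varphi_A^M$ is expressible in $\mathfrak S_M(w)$ with these positions as parameters. Replace each position quantifier of $\varphi_A$ by a case distinction over the $m$ intervals, and each set quantifier by $m$ set quantifiers. The relations $\mathrm{Eq}$ and $Q_\pi$ depend only on the delimited substrings, so they carry over.

An instance as in (i) is specified by boundedly many positions, which delimit the images of the symbols in the left-hand patterns. The letter relations check the constants, and $\mathrm{Eq}$ checks repeated variables. Since $G$ is hereditary, every right-hand argument is delimited by two of these positions. Quantifying over them expresses (i). Statement (ii) is expressed with $Q_{x_1}$. $\square$

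**Theorem 12.** *The language $L_*$, a union of two deterministic context-free languages, is not generated by any hereditary Horn grammar that has a pre-fixed point sound for $L_*$ with all components MSO-definable from $L_*$.*

*Proof.* Let $G$ be hereditary, and let $(\varphi_A^{L_*})_A$ be such a pre-fixed point. The sentence $\Psi$ of Lemma 11 holds in $\mathfrak S_{L_*}(w)$ for every $w$. Let $w\in L_*$ and $M$ be given by Lemma 10, so that (i) and (ii) hold for $M$ and $w$, while $w\notin M$.

Suppose that $w$ is derived from an initial nonterminal $A$. Since $G$ is hereditary, all tuples in the derivation consist of substrings of $w$. By (i) and induction on the derivation, $w\in\varphi_A^M$. Then (ii) gives $w\in M$, a contradiction. So $w\in L_*\setminus L(G)$. $\square$

## 8 Conclusion

A richer grammar formalism can expose distributional regularities that a context-free grammar cannot use, but an unambiguous context-free language need not have any. With finite kernels and Boolean combinations of finitely many contexts, no Horn formalism captures an infinite part of the language of Theorem 8. With monadic second-order tests, the hereditary formalisms still miss a union of two deterministic languages. We do not know whether an unambiguous language can serve as the witness in the second result.
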